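# Hidden Object Hierarchies and the Limits of Efficient Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider $n$ object classes, each a conjunction of some of $n$ properties, which are generated by a small unknown hierarchy. If the hierarchy has $n^{1+\epsilon}$ edges, about $n^{\epsilon}$ examples per class suffice for learning. We show that an efficient learner can lose this whole benefit. Assuming a local pseudorandom generator of polynomial stretch, we construct hierarchies of this size and of constant depth whose class–property table is pseudorandom outside a vanishing fraction of its entries. No polynomial-time learner then does asymptotically better on a target class than memorizing its examples, even when it is given the exact definitions of all the other classes. We also prove a converse. For every fixed depth, a polynomial-time algorithm obtains a polynomial saving from any unknown hierarchy of nearly linear size, under arbitrary distributions.

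## 1. Introduction

We ask whether a compact hierarchy of tasks, when one exists, can be found or used by an efficient learner.

The question comes from the DIRAC report on object hierarchies [11]. There a class is a set of properties, and a specific class inherits the properties of the more general classes above it. Many of the general classes are hidden. The report gives an algorithm that recovers hidden classes by intersecting known ones. It also analyzes the benefit of a *given* hierarchy, extending the task relatedness framework of [7]. The two parts are meant to be joined, so that related tasks are first discovered and then exploited.

Statistically, nothing prevents this. With a hierarchy of $n^{1+\epsilon}$ edges, exhaustive search reaches any constant error from $O(n^\epsilon\log n)$ examples per class. A polynomial-time learner that is told how the classes are related needs one more logarithmic factor.

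Our main result is that a polynomial-time learner which is not told this may gain nothing. Under a standard cryptographic assumption, $o(n)$ examples per class leave it with error $1/2-o(1)$. The labels are noiseless, all classes share one distribution of objects, and the learner may use any hypotheses it likes. The depth of our hierarchies depends only on $\epsilon$. This dependence is necessary: at depth $L$ and for $\epsilon<1/(2^L-1)$, we give an efficient learner that needs only $n^{1-\Omega(1)}$ examples per class.

The closest positive result is that of Balcan, Blum and Vempala [4], who learn conjunctions sharing one hidden layer under an anchor-variable condition. The closest negative result is that of Bairaktari et al. [3]. Starting from a class that is hard to learn attribute-efficiently, they construct another that is hard for multi-task learning. Gaps between time and sample size for a single task appear in [9, 10]. In our result the tasks are plain conjunctions, and the lower bound matches learning without transfer up to an additive $o(1)$ in the error.

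In circuit complexity, hierarchies are called rectifier networks or OR-circuits [22]. Finding a smallest one is NP-hard [13], and its approximability is studied in [2]. Such results do not restrict a learner that never outputs a hierarchy. Pseudorandom matrices with small *linear* circuits were recently constructed in [8, 24], and matrices with limited independence in [12]. Those circuits rely on cancellation, which inheritance does not have. In fact, a table with a nearly linear hierarchy can always be told apart from a uniform one (Section 6.1). We show that this obstacle disappears once a vanishing fraction of the entries is fixed to one.

Several ingredients are borrowed. Lemma 2 extends to many layers the geometric construction of Alon, Moitra and Sudakov [1], which builds on work of Fox and Loh; the use of convexity goes back to Behrend [6]. Moving through a product of graphs one coordinate at a time is an idea of Hesse [19]. Lemma 3 uses the tree construction of [15], which was combined with local generators in [20]. The passage from pseudorandomness to hardness of learning is classical [25], and our learner uses a matrix Winnow update, as in [17, 18, 26]. The new steps are the simulation of multi-pass programs by hierarchies (Theorem 1) and the factorization of bounded-depth hierarchies (Lemma 5).

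Section 2 fixes the representation. Section 3 shows how a hierarchy can carry out a computation, and Section 4 uses this to hide a hierarchy. Section 5 gives the lower and upper bounds for multi-task learning.

## 2. Partial Order Representation

An *object* is a vector $o\in\{0,1\}^n$ that lists which properties it has. A family of $n$ classes is given by a *table* $M\in\{0,1\}^{n\times n}$. Class $x$ has the property set $P_x=\{y:M(x,y)=1\}$ and the membership function
$$\psi^x(o)=\bigwedge_{y\in P_x}o_y .$$

**Definition 1** A *hierarchy* for $M$ is a directed acyclic graph with $n$ class vertices that have no incoming edges, $n$ property vertices that have no outgoing edges, and any number of hidden vertices. There must be a path from class $x$ to property $y$ exactly when $M(x,y)=1$. The *size* of the hierarchy is its number of edges, and its *depth* is the length of a longest path.

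A hidden vertex $v$ stands for the general class defined by the set $R_v$ of properties that it reaches. Definition 1 keeps the data consistency constraint of [11]. In place of the other constraints there, it measures economy by the number of edges. A known class that generalizes another is represented by a hidden copy, at the cost of one edge.

**Lemma 1** For $s\ge n$, at most $(44s)^s$ tables have a hierarchy of size at most $s$.

**Proof** After isolated hidden vertices are deleted, at most $4s$ vertices remain. The edges form a subset of size at most $s$ of a fixed set of $16s^2$ pairs. There are at most $(16es)^s$ such subsets. □

## 3. Hierarchy Construction

A hierarchy of nearly linear size has far fewer than $n^2$ vertices, so a path through it cannot remember both of its endpoints. We shall nevertheless let the path read the pair $(x,y)$ many times. The path guesses one piece of the pair at each step, and geometry forces the guesses to be correct.

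### 3.1. Route Systems

**Definition 2** An *$\ell$-step route system* on a finite set $X$ consists of a set $\Gamma\subseteq X\times X$, sets $V_0,\dots,V_\ell$ with $V_0=V_\ell=X$, and maps $\pi_j:\Gamma\to V_j$ with $\pi_0(x,y)=x$ and $\pi_\ell(x,y)=y$. A *chain* is a sequence $p_1,\dots,p_\ell\in\Gamma$ such that
$$\pi_j(p_j)=\pi_j(p_{j+1})\qquad(1\le j<\ell).$$
We require that whenever the end pair $p=(\pi_0(p_1),\pi_\ell(p_\ell))$ of a chain lies in $\Gamma$, all the $p_j$ are equal to $p$. The *width* of the system is $\max_j|V_j|$.

Each pair in $\Gamma$ thus has its own route through the layers. Routes may meet, but a traveller who changes route ends with a pair outside $\Gamma$.

**Lemma 2** Let $\ell,q\ge2$, $X=\{0,\dots,q-1\}^k$ and $N=q^k$. There are $\ell$-step route systems on $X$ with:

**a.** width at most $(8\ell q)^k$ and $|\Gamma|\ge\big(1-2e^{-k/(8\ell^2q^4)}\big)N^2$;

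**b.** width at most $(\ell q)^k$ and $|\Gamma|\ge N^2/(kq^2)$.

**Proof** In both systems, for $0<j<\ell$, the value $\pi_j(x,y)$ includes the point $(\ell-j)x+jy$. This point takes at most $(\ell q)^k$ values.

Consider a chain $p_j=(x_j,y_j)$ with end pair $(x,y)$. Put $u_j=y_j-x_j$ and $u=y-x$. Let $z_0=\ell x$ and $z_j=\ell x_j+ju_j$. The chain condition gives $z_{j-1}=\ell x_j+(j-1)u_j$, so $z_j-z_{j-1}=u_j$. Since $z_\ell=\ell y$, we get $\sum_ju_j=\ell u$, and therefore
$$\sum_{j=1}^\ell\|u_j-u\|^2=\sum_{j=1}^\ell\|u_j\|^2-\ell\|u\|^2. \tag{1}$$
If all the $u_j$ are equal, the chain condition makes all the $x_j$ equal, and then every $p_j$ is $(x,y)$. So it suffices to show that the $u_j$ are equal whenever $(x,y)\in\Gamma$.

For part b, note that $\|y-x\|^2$ takes at most $kq^2$ values. Let $\Gamma$ consist of the pairs with the most frequent value. Then the right side of (1) is zero.

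For part a, let $\mu$ be the mean of $\|y-x\|^2$ over $X\times X$, and let
$$\Gamma=\Big\{(x,y):\big|\|y-x\|^2-\mu\big|\le \frac{k}{4\ell}\Big\}.$$
For a uniform pair, $\|y-x\|^2$ is a sum of $k$ independent terms in $[0,q^2]$. Hoeffding's inequality gives the bound on $|\Gamma|$.

An integer vector of squared length at most $k$ has $1$-norm at most $k$. There are at most $2^k\binom{2k}{k}\le8^k$ such vectors, including zero. Hence we can greedily color the differences $y-x$ with $8^k$ colors so that distinct differences at squared distance at most $k$ get different colors. For $0<j<\ell$, include the color of $y-x$ in $\pi_j(x,y)$.

If the end pair of a chain lies in $\Gamma$, the right side of (1) is at most $k/2$. Thus
$$\|u_j-u_{j+1}\|^2\le2\|u_j-u\|^2+2\|u_{j+1}-u\|^2\le k .$$
By the chain condition $u_j$ and $u_{j+1}$ have the same color, so they are equal. □

### 3.2. Embedding a Program

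**Definition 3** An *$(\ell,w)$-program* on words $(p_1,\dots,p_b)\in\Sigma^b$ has $w$ states, among them an initial state $\omega_0$ and some accepting states. It makes $\ell$ passes over the word from left to right. On reading $p_i$ in pass $j$, it moves from state $\omega$ to state $\delta_{j,i}(\omega,p_i)$, where the maps $\delta_{j,i}$ are arbitrary. It outputs $1$ if its last state is accepting, and $0$ otherwise.

Fix a route system on a set $X$ of size $N$. Index both the classes and the properties by $X^b$, so that $n=N^b$. Call $(x,y)$ *free* if $(x_i,y_i)\in\Gamma$ for all $i$. The remaining pairs form the *mask* $J$.

**Theorem 1** Suppose the route system has $\ell\ge2$ steps and width $W$. Let $F$ be computed by an $(\ell,w)$-program over $\Sigma=X\times X$. Then the table
$$M(x,y)=\begin{cases}F\big((x_1,y_1),\dots,(x_b,y_b)\big)&\text{if }(x,y)\text{ is free},\\ 1&\text{if }(x,y)\in J\end{cases}$$
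has a hierarchy of depth at most $\ell b+2$ and size at most $4\ell b\,wW^{b-1}N^2$.

**Proof** The hierarchy has two parts, which share only the class and property vertices.

*The mask.* For each $i\le b$ and $\xi\in X$, create vertices $\alpha_{i,\xi}$ and $\beta_{i,\xi}$. Add the edges $x\to\alpha_{i,x_i}$ and $\beta_{i,y_i}\to y$ for all classes $x$ and properties $y$. Add $\alpha_{i,\xi}\to\beta_{i,\xi'}$ whenever $(\xi,\xi')\notin\Gamma$. This part connects exactly the pairs in $J$, and has at most $b(2n+N^2)$ edges.

*The program.* For $1\le j\le\ell$ and $0\le i\le b$, let layer $(j,i)$ consist of the vertices $(v_1,\dots,v_b,\omega)$, where
$$v_1,\dots,v_i\in V_j,\qquad v_{i+1},\dots,v_b\in V_{j-1},$$
and $\omega$ is a state. Identify layer $(j,b)$ with layer $(j+1,0)$.

A vertex of layer $(j,i-1)$ has one outgoing edge for each $p\in\Gamma$ with $\pi_{j-1}(p)=v_i$. This edge leads to layer $(j,i)$. It replaces $v_i$ by $\pi_j(p)$ and $\omega$ by $\delta_{j,i}(\omega,p)$, and leaves the other coordinates unchanged. Join each class $x$ to $(x,\omega_0)$ in the first layer. Join $(y,\omega)$ in the last layer to property $y$ if $\omega$ is accepting.

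A path from $x$ to $y$ in this part chooses a pair $p_{j,i}$ at each step. For fixed $i$, the pairs $p_{1,i},\dots,p_{\ell,i}$ form a chain with end pair $(x_i,y_i)$. If $(x,y)$ is free, it follows that $p_{j,i}=(x_i,y_i)$ for all $i$ and $j$. The states on the path are then the true run of the program, so the program accepts. Conversely, an accepting run on a free pair gives a path. Hence the two parts together represent $M$.

Each of the $\ell b$ steps has at most $wW^{b-1}N^2$ edges, and the two ends have at most $n+wn$. Since $n\le W^{b-1}N^2$, the total size is at most $(\ell b+3b+2)wW^{b-1}N^2$, which is within the stated bound. □

## 4. Pseudorandom Model

In lower bounds, *efficient* means computable by randomized circuits of polynomial size. This includes all randomized polynomial-time algorithms, and allows them to know the mask and the distribution of the table. Two sequences of random variables are *indistinguishable* if, for every efficient test, its acceptance probabilities on them differ by a negligible amount, that is, by less than any inverse polynomial for large inputs.

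**Assumption 1** There are constants $c$ and $\tau>0$, and maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, one for each $\lambda$, with two properties. Each output bit depends on at most $c$ input bits, and the image of a uniform seed is indistinguishable from a uniform string.

This is the usual assumption of a polynomial-stretch generator in $\mathrm{NC}^0$. The standard candidates derive from Goldreich's function [14]; see [20, 21] for other uses. By composing a constant number of times and truncating, we may take the output length to be $\lambda^2$, with a larger constant $c\ge2$.

**Lemma 3** Under Assumption 1, fix $b\ge2$ and let $|\Sigma|=\lambda$. There is a random function $F:\Sigma^b\to\{0,1\}$ whose full table of values is indistinguishable from uniform, and which is always computed by a $(c^{b-1},O(\lambda))$-program. The implied constant depends only on $b$ and $c$.

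**Proof** Index the bits of the seed $\zeta$ by $\Sigma$. Split $G(\zeta)$ into blocks $G_p(\zeta)\in\{0,1\}^\Sigma$, one for each $p\in\Sigma$. Define
$$F(p_1,\dots,p_b)=\big[G_{p_2}(G_{p_3}(\cdots G_{p_b}(\zeta)\cdots))\big]_{p_1}. \tag{2}$$

The table of $F$ is produced by a tree of fewer than $\lambda^{b-1}$ applications of $G$. Replace their outputs by uniform strings one at a time, parents before children. When an application is replaced, its input is uniform and is used nowhere else. Each replacement therefore has a negligible effect on any efficient test, and there are polynomially many replacements.

For the program, write
$$[G_p(t)]_a=\phi_{p,a}\big(t_{\nu_1(p,a)},\dots,t_{\nu_c(p,a)}\big),$$
where $\phi_{p,a}$ is a predicate on $c$ bits. Expanding (2) gives a $c$-ary formula of depth $b-1$ whose leaves are seed bits.

The program makes one pass for each leaf $(e_2,\dots,e_b)\in\{1,\dots,c\}^{b-1}$. During this pass it keeps one address in $\Sigma$: first $a_1=p_1$, and then $a_i=\nu_{e_i}(p_i,a_{i-1})$. It records the truth tables of the predicates $\phi_{p_i,a_{i-1}}$ and the bit $\zeta_{a_b}$. The seed is built into the transition maps. The records of all the passes occupy a constant number of bits, and they determine the value of the formula. □

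For a set $J$ of pairs, let $U_J$ be the random table that is $1$ on $J$ and has independent uniform bits elsewhere. The classes of $U_J$ are independent of one another.

**Theorem 2** Under Assumption 1, for every $0<\epsilon\le1$ there are constants $L=2^{O(1/\epsilon)}$ and $\gamma>0$ with the following property. For all large $n$ there are a set $J$ of at most $n^{2-\gamma}$ pairs and a random table $M$ such that:

1. $M$ always has a hierarchy of size at most $n^{1+\epsilon}$ and depth at most $L$;
2. $M$ is indistinguishable from $U_J$.

**Proof** Choose the constants
$$b=\lfloor4/\epsilon\rfloor+1,\qquad \ell=c^{b-1},\qquad q=(8\ell)^b,\qquad L=\ell b+2 .$$
First let $n=N^b$ with $N=q^k$ and $k\to\infty$. The route system of Lemma 2a has width $W\le N^{1+1/b}$, so $W^{b-1}\le N^b$. Apply Theorem 1 to the function of Lemma 3, with $\lambda=N^2$. The resulting hierarchy has depth at most $L$ and size $O(N^{b+4})=O(n^{1+4/b})$.

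By a union bound, the mask has density at most
$$2b\,e^{-k/(8\ell^2q^4)}=2b\,n^{-2\gamma},\qquad\text{where }\gamma=\frac1{16\,\ell^2q^4\,b\ln q}.$$
Overwriting the entries in $J$ by ones is an efficient operation. It turns the table of $F$ into $M$, and a uniform table into $U_J$. Since $n$ and $\lambda$ are polynomially related, item 2 follows.

For general $n$, use the least $n'=q^{kb}\ge n$ and delete the extra classes and properties. We have $n'<q^bn$ and $4/b<\epsilon$, so all constant factors are absorbed for large $n$. □

**Corollary 1** Let $M$ be as in Theorem 2, and fix $0<\theta<1/2$ and an efficient deterministic decoder. An efficient algorithm that is given all of $M$ has negligible probability of producing any of the following:

**a.** a hierarchy for $M$ with at most $(1-\theta)n^2/(2\log_2n)$ edges;

**b.** a string of at most $(1-\theta)n^2$ bits that decodes to $M$;

**c.** a string of at most $\theta^2n^2$ bits that decodes to a table agreeing with $M$ in at least $(1/2+\theta)n^2$ entries.

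**Proof** Each event can be checked efficiently, so we may replace $M$ by $U_J$. For large $n$, at most $2^{(1-\theta)n^2+1}$ tables admit an output as in a or b; for a this follows from Lemma 1. Each table has probability at most $2^{|J|-n^2}$.

For c, Hoeffding's inequality shows that a fixed table has the stated agreement with probability at most $\exp(-2(\theta n^2-|J|)^2/n^2)\le e^{-\theta^2n^2}$. There are at most $2^{\theta^2n^2+1}$ strings. □

Nechiporuk proved that *every* table has a hierarchy with $(1+o(1))n^2/(2\log_2n)$ edges (see [22]). So the promise of a nearly linear hierarchy does not let an efficient algorithm improve even the leading constant of the general bound.

A larger mask lets us use a different assumption.

**Assumption 2** There is a pseudorandom function family $\{0,1\}^\lambda\to\{0,1\}$ in which every function has a fan-in two circuit of depth $O(\log\lambda)$.

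This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [23].

**Theorem 3** Under Assumption 2, for every $0<\epsilon\le1$ there is an infinite sequence of values of $n$ with the following property. There are a set $J$ that omits at least $n^{2-\epsilon}$ pairs, and a random table $M$ that is indistinguishable from $U_J$ and always has a hierarchy of size at most $n^{1+\epsilon}$.

**Proof** By Barrington's theorem [5], each function in the family has an oblivious branching program of width $5$ and length $\ell=\lambda^C$, for some constant integer $C$. Let $b=k=\lceil4/\epsilon\rceil$, let $q\to\infty$, and put $\lambda=\lfloor q^{1/(Cb)}\rfloor$.

Encode a word of $(X\times X)^b$ letter by letter in $O(\log q)$ bits, and pad it to $\lambda$ bits. Using one pass per instruction, we obtain an $(\ell,5)$-program.

The system of Lemma 2b has width at most $N^{1+1/b}$. Theorem 1 therefore gives size $O(\ell N^{b+2})=O(n^{1+3/b})$. The number of free pairs is at least $n^2/(kq^2)^b=\Omega(n^{2-2/b})$. Finally, $n$ is polynomial in $\lambda$, so the whole table can be built with polynomially many queries to the function. A truly random function gives $U_J$. □

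## 5. Hierarchical Multi-Task Learning

### 5.1. Background

Each class $x$ has a distribution $D_x$ on objects. The learner receives $m$ independent examples $(o,\psi^x(o))$ for every class, and outputs a predictor for each. Its *average error* is the mean of their $n$ error probabilities. For an efficient learner, the predictors must be efficient too.

We first record what a small hierarchy offers. Both arguments are standard [16].

**Lemma 4** Let $s\ge n$.

**a.** With probability at least $1-\delta$, every hierarchy of size at most $s$ that is consistent with the examples has average error at most $\big(s\ln(44s)+\ln(1/\delta)\big)/(nm)$.

**b.** Suppose the learner is given a hierarchy of size at most $s$ for the true table, with the edges into the properties erased. Then it can find a consistent hierarchy of size at most $s(2+\ln(nm))$ in polynomial time.

**Proof** A table whose classes have errors $e_x$ is consistent with probability $\prod_x(1-e_x)^m\le\exp(-m\sum_xe_x)$. Part a now follows from Lemma 1.

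For part b, say that a candidate edge $v\to y$ *rejects* an example $o$ of class $x$ if $x$ reaches or equals $v$, and $o_y=0$. Discard the candidates that reject a positive example. The erased edges survive, and together they reject every negative example. Greedy set cover therefore finds at most $s(1+\ln(nm))$ candidates that do the same. □

If $\mathrm P=\mathrm{NP}$, the search in part a is efficient. Some computational assumption is thus unavoidable in the next result.

### 5.2. Limits of Transfer

Let $o^y$ be the object that has every property except $y$, so that $\psi^x(o^y)=1-M(x,y)$. Let $D$ be the uniform distribution on these $n$ objects. Under $D$, a learner that memorizes its $m$ examples and otherwise tosses a coin has expected error $\frac12(1-1/n)^m$. It makes no use of the other classes.

**Theorem 4** Under Assumption 1, let $M$, $J$ and $\gamma$ be as in Theorem 2.

**a.** For any target class $x$, the table $M$ is indistinguishable from the table obtained by keeping row $x$ and drawing all other rows afresh from $U_J$.

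**b.** Suppose an efficient learner is given a uniformly random target $x$, all rows of $M$ except row $x$, and $m$ examples of class $x$ drawn from $D$. For all large $n$, its expected error on class $x$ is at least
$$\frac12\Big(1-\frac1n\Big)^m-n^{-\gamma}.$$

**Proof** Redrawing the other rows is an efficient operation that preserves the distribution of $U_J$. Both tables in part a are therefore indistinguishable from $U_J$.

For part b, consider the following efficient test on a table. It draws $x$, the examples and a test object $o^y$, runs the learner, and accepts if the learner errs.

Run this test on $U_J$. With probability $(1-1/n)^m(1-|J|/n^2)$, the test object is new and $(x,y)\notin J$. In that case its label is a uniform bit, independent of everything the learner sees. So the test accepts with probability at least $\frac12(1-1/n)^m-\frac12n^{-\gamma}$. Replacing $U_J$ by $M$ changes this by a negligible amount. □

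The learner in part b can generate examples of the other classes for itself. The bound therefore also applies to the average error in the setting of Section 5.1. It equals $1/2-o(1)$ for $m=o(n)$, while by Lemma 4 exhaustive search needs only $m=O(n^\epsilon\log n)$ for any constant error.

Part a extends the conclusion to any efficiently samplable distribution of objects, and to membership queries. In all these settings, an efficient learner does as well with invented auxiliary classes as with the true ones.

**Corollary 2** Under Assumption 2, let $M$ be as in Theorem 3. Draw the target $x$ with probability proportional to the number $d_x$ of free pairs in its row. Let $D_x$ be uniform on the objects $o^y$ for which $(x,y)$ is free. An efficient learner that is given all other rows and $m$ examples of the target has expected error at least $\frac12(1-m/n^{1-\epsilon})-o(1)$.

**Proof** Given $x$, the test object has been seen with probability at most $m/d_x$. The average of this over $x$ is at most $nm/\sum_xd_x\le m/n^{1-\epsilon}$. Continue as in Theorem 4b. □

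Here each target has probability at most $n^{\epsilon-1}$. By Lemma 4, exhaustive search needs only $m=O(n^{2\epsilon}\log n)$.

### 5.3. Transfer at Bounded Depth

We now show that at every fixed depth, a small enough hierarchy can be exploited without being found. This section uses no assumption. For a hierarchy of size at most $s$ and depth at most $L$, put
$$\kappa=s^{1-2^{-L}}.$$

**Lemma 5** There are vectors $f_x$ for the classes and $g_y$ for the properties such that $\langle f_x,g_y\rangle\ge1$ if $M(x,y)=1$, and $\langle f_x,g_y\rangle=0$ otherwise. They satisfy
$$\|f_x\|\le1,\qquad\sum_x\|f_x\|^2\le2\kappa,\qquad\|g_y\|^2\le4\kappa .$$

**Proof** Delete the hidden vertices that lie on no path from a class to a property. The *level* of a class or hidden vertex is the length of a longest path to it from a class. Classes have level $0$, and hidden vertices have levels between $1$ and $L-1$. Put $\rho=s^{2^{-L}}$ and $t_i=\rho^{2^{i+1}-2}$. Then $t_0=1$, $\sqrt{t_i}=\rho\,t_{i-1}$ and $\kappa=s/\rho$.

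We assign a set $A_v$ of classes to every vertex, in topological order, and *select* some of the hidden vertices. For a class, let $A_x=\{x\}$. For any other vertex, let $A_v$ be the union of the sets $A_u$ over its unselected in-neighbors $u$. Select a hidden vertex $v$ of level $i$ if $|A_v|>t_i$.

Every path from a class to a property either has a first selected vertex or has none. Hence
$$M(x,y)=1\iff x\in A_y,\ \text{ or }\ x\in A_v\text{ and }y\in R_v\text{ for some selected }v. \tag{3}$$

A selected vertex of level $i$ and in-degree $d$ has $t_i<|A_v|\le d\,t_{i-1}$. So $\sqrt{|A_v|}\le|A_v|/\sqrt{t_i}\le d/\rho$. Also, each edge into a property $y$ contributes at most $t_{L-1}$ classes to $A_y$. Summing gives
$$\sum_{v\text{ selected}}\sqrt{|A_v|}\le\kappa,\qquad\sum_y|A_y|\le s\,t_{L-1}=\kappa^2. \tag{4}$$

Give the vectors one coordinate for each selected vertex $v$ and one for each property $y'$:
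$$f_x(v)=\mathbf 1[x\in A_v]\,|A_v|^{-1/4},\qquad g_y(v)=\mathbf 1[y\in R_v]\,|A_v|^{1/4},$$
$$f_x(y')=\mathbf 1[x\in A_{y'}]\,\kappa^{-1/2},\qquad g_y(y')=\mathbf 1[y=y']\,\kappa^{1/2}.$$
By (3), the inner products are as required. By (4), $\sum_x\|f_x\|^2\le2\kappa$ and $\|g_y\|^2\le2\kappa$.

At most $2\kappa$ classes have $\|f_x\|>1$. For each such class, add a new coordinate, replace $f_x$ by the unit vector in that coordinate, and give $g_y$ the value $M(x,y)$ there. This preserves the conditions on the inner products and gives the stated norms. □

The learner works online. In each round it sees a class $x$ and an object $o$, predicts $\psi^x(o)$, and then receives the label. The usual elimination algorithm makes at most $n$ mistakes per class. This already meets the bound below when $\kappa>n$, so we assume $1\le\kappa\le n$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\mathbf e_i$ for the unit vectors.

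---

**Algorithm 1** Transfer without discovery

**Input:** $n$, $s$ and $L$.

1. Put $r=\lceil\sqrt{n/\kappa}\,\rceil$ and $\eta=1/\lceil14r\sqrt n\,\rceil$. For each class $x$, let $C_x$ be the set of all properties. Let $S$ be the zero matrix of order $2n+1$, indexed by the classes, the properties and an extra symbol $*$. Put $t=1$.
2. On receiving $(x,o)$, let $Z=\{y\in C_x:o_y=0\}$.
   - **a.** If $|Z|\ge r$, predict $0$. After a mistake, remove $Z$ from $C_x$.
   - **b.** Otherwise put $z=\mathbf 1_Z-\frac12\mathbf e_*$ and $E=\mathbf e_xz^{\mathsf T}+z\mathbf e_x^{\mathsf T}$. Compute $\langle e^S,E\rangle$ to within $1/t^2$. Predict $0$ if the result is positive, and $1$ otherwise. After a mistake, put $\sigma=1-2\psi^x(o)$, add $\eta\sigma E-\eta^2E^2$ to $S$, and increase $t$ by one.

---

**Theorem 5** Suppose $M$ has a hierarchy of size at most $s$ and depth at most $L$. On any sequence of classes and objects, Algorithm 1 takes polynomial time per round and makes
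$$O\big(n\sqrt{n\kappa}\,\log n\big)$$
mistakes. In particular, for fixed $L$, fixed $\epsilon<1/(2^L-1)$ and $s=n^{1+\epsilon}$, it makes $n^{2-\Omega(1)}$ mistakes.

**Proof** Step 2a removes only properties that are missing from a positive example, so $P_x\subseteq C_x$ throughout. Each mistake in this step removes at least $r$ properties. There are therefore at most $n^2/r\le n\sqrt{n\kappa}$ such mistakes.

For step 2b, we first bound $S$ from above. We have $\|E\|=\|z\|\le\sqrt r$, so $\|\eta E\|\le1/2$. Also $e^{a-a^2}\le1+a$ for $|a|\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ now gives, at the $t$-th mistake,
$$\operatorname{tr}e^{S+\eta\sigma E-\eta^2E^2}\le\operatorname{tr}e^S+\eta\sigma\langle e^S,E\rangle\le\operatorname{tr}e^S+\eta/t^2 .$$
Hence $\operatorname{tr}e^S\le2n+2$ at all times, and
$$\lambda_{\max}(S)\le\ln(2n+2). \tag{5}$$

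For a bound from below, take the vectors of Lemma 5 and define
$$h_x=(n^{1/4}f_x,\;n^{-1/4}),\qquad h_y=(n^{-1/4}g_y,\;0),\qquad h_*=(0,\;n^{1/4}).$$
Their Gram matrix $Q$ is positive semidefinite, and $\operatorname{tr}Q\le8\kappa\sqrt n$. Since $P_x\subseteq C_x$, the label is $0$ exactly when $Z$ meets $P_x$. Therefore
$$\sigma\langle Q,E\rangle=\sigma\Big(2\sum_{y\in Z}\langle f_x,g_y\rangle-1\Big)\ge1 .$$
Moreover, $E^2=\|z\|^2\mathbf e_x\mathbf e_x^{\mathsf T}+zz^{\mathsf T}$ and $|Z|\le r-1\le\sqrt{n/\kappa}$. So
$$\langle Q,E^2\rangle=\|z\|^2\|h_x\|^2+\Big\|\sum_{y\in Z}h_y\Big\|^2+\frac{\|h_*\|^2}{4}\le2r\sqrt n+4\sqrt n+\frac{\sqrt n}{4}\le7r\sqrt n .$$
Each update thus increases $\langle Q,S\rangle$ by at least $\eta-7\eta^2r\sqrt n\ge\eta/2$. By (5), $\langle Q,S\rangle$ never exceeds $8\kappa\sqrt n\ln(2n+2)$. The number of updates is therefore $O(r\kappa n\log n)=O(n\sqrt{n\kappa}\log n)$.

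Finally, the entries of $S$ are integer multiples of $\eta^2/4$, and its norm is polynomially bounded. Polynomially many terms of the exponential series give the required accuracy. □

To use Algorithm 1 in the setting of Section 5.1, present the examples in $m$ sweeps, with one example of each class per sweep. For class $x$, output the predictor held just before its example in a uniformly random sweep. The expected average error is the expected number of mistakes divided by $nm$, which is $O(\sqrt{n\kappa}\log n/m)$.

We can now state the two directions together. Let $\epsilon(L)$ be the supremum of the $\epsilon$ for which some efficient learner achieves expected average error $1/4$ from $o(n)$ examples per class, for all distributions and all hierarchies of depth $L$ and size $n^{1+\epsilon}$. Theorems 2, 4 and 5 give
$$\frac1{2^L-1}\;\le\;\epsilon(L)\;\le\;O\Big(\frac1{\log L}\Big),$$
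where the upper bound uses Assumption 1. So $\epsilon(L)$ is positive at every depth and tends to zero. We do not determine its exact rate of decay.

## 6. Appendix

### 6.1. The Mask Is Necessary

We show that Theorem 2 fails for $J=\emptyset$ and $\epsilon<1/4$. Put $Y(x,y)=2M(x,y)-1$. Consider the test that accepts if $M$ has at least $n^2/3$ ones and
$$\Big|\sum_x\prod_{y\in T}Y(x,y)\Big|\le\sqrt n\ln n$$
for every set $T$ of one to four columns. This test runs in polynomial time. By Hoeffding's inequality, a uniform table passes it with probability $1-o(1)$.

Suppose $M$ passes, and let $B$ be a set of $\beta=\lceil n^{1/4}\rceil$ columns. Expanding the fourth power gives
$$\sum_x\Big(\sum_{y\in B}Y(x,y)\Big)^4\le3\beta^2n+\beta^4\sqrt n\ln n .$$
Hence at most $4\sqrt n\ln n$ rows are all ones on $B$.

By the Mehlhorn–Pippenger bound [12, Theorem 5], a table with $K$ ones and no $(i+1)\times(j+1)$ submatrix of ones needs at least $K/(ij)$ edges. Every table that passes the test therefore needs $\Omega(n^{5/4}/\log n)$ edges.

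### 6.2. An Unconditional Form

Theorem 2 holds without any assumption if item 2 is replaced by the following statement: any $n^{1/(2b)}$ entries of $M$ have exactly the same joint distribution as in $U_J$.

Take $c=10$. Let each of the $\lambda^2$ outputs of $G$ be the sum modulo $2$ of ten seed bits, whose indices are chosen independently at random. The sum of $t$ given outputs vanishes identically only if their $10t$ indices can be matched into equal pairs. This has probability at most $(10t/\lambda)^{5t}$. A union bound over all sets of $t\le\sqrt\lambda/10$ outputs gives $\sum_{t\ge1}\lambda^{-t/2}<1$ for large $\lambda$. So we may fix $G$ such that any $\sqrt\lambda/10$ of its outputs are linearly independent.

Use this $G$ in (2). We claim that after $i$ rounds of applications, any $\sqrt\lambda/10^i$ of the bits produced are independent and uniform. This is clear for $i=0$. For $i\ge1$, such bits depend on at most $\sqrt\lambda/10^{i-1}$ bits of the previous round, which are independent and uniform by induction. They are linearly independent forms in those bits, by the choice of $G$ and because different applications have disjoint inputs. This proves the claim. Taking $i=b-1$ and $\sqrt\lambda=N\ge n^{1/b}$ gives the statement for large $n$.
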